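# Limits of parameter estimation in a fully coupled Ornstein–Uhlenbeck process with several hidden coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear diffusion with one observed and $q$ hidden coordinates, in which the vector coupling the hidden coordinates to the observed one is unknown. For $q=1$, Gaudlitz and Gökalp (2026) showed that feedback makes the coupling identifiable and estimable at rate $T^{-1/2}$. We determine how much of this survives for larger $q$. We assume a stable system, non-degenerate noise, controllable feedback, and that no two eigenvalues of the hidden drift sum to zero. Then at most $\binom{q}{\lfloor q/2\rfloor}$ couplings share a spectral density, and this bound is attained. A fixed coupling can be distinguished from alternatives at distance much larger than $T^{-1/(2q+2)}$ from its class. If the hidden drift is a stable Jordan block, the coupling is identifiable and estimable at rate $T^{-1/(4q)}$, uniformly over compact families of such systems. Both exponents are sharp for every $q\ge3$: the first for a single system, the second over a compact family in which only the known noise covariance varies.

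## 1 Introduction

Let $X$ be real-valued and $Y$ be $\mathbb R^q$-valued, with
$$
dX_t=(aX_t+\vartheta^\top Y_t)\,dt+dW^X_t,\qquad dY_t=(bX_t+CY_t)\,dt+\Sigma^{1/2}dW^Y_t, \tag{1.1}
$$
where $X_0=0$, $Y_0=0$, and $W^X,W^Y$ are independent standard Brownian motions. The *system* $S=(a,b,C,\Sigma)$ is known. The coupling $\vartheta\in\mathbb R^q$ is to be recovered from $X^T=(X_t,\,0\le t\le T)$ as $T\to\infty$.

Without feedback ($b=0$), the observations cannot distinguish $\vartheta$ from $-\vartheta$. Regular asymptotic theory for such models, under identifiability assumptions, is given by Kallianpur and Selukar (1991), Kutoyants (2004) and Kurisaki (2023). Gaudlitz and Gökalp (2026) treat stable systems with $q=1$ and $b\ne0$. They prove that $\vartheta$ is then identifiable, that the Fisher information is positive everywhere, and that the maximum likelihood estimator is efficient at rate $T^{-1/2}$, uniformly on compact sets.

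We show that these conclusions can fail for larger $q$, even if the feedback reaches every hidden direction, and we find the exact extent of the failure. Under Assumption 2.1 we obtain three results.

- The largest possible number of equivalent couplings is $\binom q{\lfloor q/2\rfloor}$ (Theorem 3.1).
- For $q\ge3$, the worst separation rate at a fixed coupling is $T^{-1/(2q+2)}$ (Theorem 3.2).
- A stable Jordan block $C$ gives an identifiable model. For $q\ge3$, the worst minimax rate over compact families of such systems is $T^{-1/(4q)}$ (Theorem 3.3).

Spectral equivalence of linear systems was characterised by Glover and Willems (1974). Hayden, Yuan and Gonçalves (2017) bound the number of equivalent networks by the number of solutions of a Riccati equation. These results concern minimal realisations, whereas the effects studied here occur at or near non-minimal ones. Tsiamis and Pappas (2021) give lower bounds for fully observed chains with degenerate noise, in which the dimension enters the constant. Here it enters the exponent. The closest statistical analogue is the work of Heinrich and Kahn (2015) on finite mixtures. We borrow from it the distinction between fixed and moving pairs of parameters, and the idea of rescaling a configuration with matching moments.

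Our main tools are two identities for the Kalman gains of a pair of parameters. They are stated in Section 2, together with the link to the statistical experiment. Section 3 contains the theorems and their proofs, and Section 4 discusses the assumptions and open questions. Auxiliary proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Setting

Let $\Theta\subset\mathbb R^q$ be compact and let $\mathbb P^T_\vartheta$ be the law of $X^T$. A matrix or polynomial is *Hurwitz* if its eigenvalues or roots have negative real parts. The following is assumed throughout Sections 2 and 3.

**2.1 Assumption.**

1. $\Sigma\succ0$, and $b,Cb,\dots,C^{q-1}b$ is a basis of $\mathbb R^q$.
2. $C$ and $-C$ have no common eigenvalue.
3. $M_\vartheta=\begin{pmatrix}a&\vartheta^\top\\ b&C\end{pmatrix}$ is Hurwitz for every $\vartheta\in\Theta$.

For $q=1$ the basis condition reads $b\ne0$. The second condition holds whenever $C$ is Hurwitz. Put $\chi(s)=\det(s-C)$. We call $S$ a *cascade* if $\chi(s)=(s+c)^q$ with $c>0$. Then $C$ is similar to a single Jordan block.

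Two couplings are *equivalent* if the stationary versions of $X$ have the same spectral density. The class of $\vartheta$ in $\Theta$ is denoted by $\mathcal C(\vartheta)$.

Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are uniform over parameters in $\Theta$, over $T\ge1$, and over any compact set of systems satisfying Assumption 2.1. For a polynomial $h$, we write $|h|$ for the norm of its coefficient vector and $[h]$ for its remainder modulo $\chi$. We put $h^*(s)=h(-s)$. Primes never denote derivatives. The standard basis of $\mathbb R^q$ is $e_0,\dots,e_{q-1}$, and $Z$ is the shift with $Ze_j=e_{j+1}$ and $Ze_{q-1}=0$.

### 2.2 The filter equations

The conditional mean $m_t$ and covariance $\gamma_t$ of $Y_t$ given $X^t$ start at zero and solve (Liptser and Shiryaev, 2001, Theorem 10.3)
$$
\begin{aligned}
dm_t&=(bX_t+Cm_t)\,dt+\gamma_t\vartheta\,\bigl(dX_t-(aX_t+\vartheta^\top m_t)\,dt\bigr),\\
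\dot\gamma_t&=C\gamma_t+\gamma_tC^\top+\Sigma-\gamma_t\vartheta\vartheta^\top\gamma_t .
\end{aligned}\tag{2.1}
$$
An eigenvector $y$ of $C$ with $\vartheta^\top y=0$ gives an eigenvector $(0,y)$ of $M_\vartheta$, so $(C,\vartheta^\top)$ is detectable. By standard Riccati theory (Lancaster and Rodman, 1995), the equations
$$
C\gamma+\gamma C^\top+\Sigma=\ell\ell^\top,\qquad \ell=\gamma\vartheta \tag{2.2}
$$
have exactly one solution with $\gamma\succ0$. It depends smoothly on the coefficients, and $F=C-\ell\vartheta^\top$ is Hurwitz. We call $\ell$ the *gain*.

Identify $y\in\mathbb R^q$ with the polynomial of degree less than $q$ for which $y=y(C)b$. Let $R(s)=(s-C)^{-1}$ and $p_x=\chi\,x^\top Rb$. The map $x\mapsto p_x$ is a linear bijection onto the polynomials of degree less than $q$. Since $(y(s)-y(C))R(s)$ is a polynomial in $s$,
$$
\chi\,x^\top Ry=[p_xy]. \tag{2.3}
$$
In particular, $x^\top y$ is the coefficient of $s^{q-1}$ in $[p_xy]$. We call $\vartheta$ *observable* if $p_\vartheta$ and $\chi$ are coprime. By (2.3), this is the usual observability of $(C,\vartheta^\top)$.

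With $p=p_\vartheta$, define the Hurwitz polynomials
$$
P=\det(s-M_\vartheta)=(s-a)\chi-p,\qquad N=\det(s-F)=\chi+[p\ell]. \tag{2.4}
$$
Up to normalisation, the spectral density of $X$ is $\chi\chi^*(1+\vartheta^\top R\Sigma R^{*\top}\vartheta)/(PP^*)$ on the imaginary axis. Suppose $\Sigma=ll^\top-C\Gamma-\Gamma C^\top$ for a vector $l$ and a symmetric matrix $\Gamma$. Writing $-C\Gamma-\Gamma C^\top=(s-C)\Gamma+\Gamma(-s-C^\top)$ gives
$$
1+\vartheta^\top R\Sigma R^{*\top}\vartheta=(1+\vartheta^\top Rl)(1+\vartheta^\top R^*l)+\vartheta^\top(R+R^*)(\Gamma\vartheta-l). \tag{2.5}
$$
Taking $(\Gamma,l)=(\gamma,\ell)$ shows that the spectral density is $NN^*/(PP^*)$.

### 2.3 Comparing two parameters

Objects attached to a second parameter $\vartheta'$ carry a prime. Set
$$
\mathcal E=NP'-N'P,\qquad \epsilon=\epsilon(\vartheta,\vartheta')=|\mathcal E|.
$$
By uniqueness of the Hurwitz spectral factor, $\vartheta$ and $\vartheta'$ are equivalent exactly when $\epsilon=0$. Let $D$ be the unique solution of $CD+DC^\top=\ell\ell^\top-\ell'\ell'^\top$, and put
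$$
v=\vartheta-\vartheta',\quad \delta=\ell-\ell',\quad w=\delta-D\vartheta',\quad u=N+P\ell',\quad u'=N'+P'\ell .
$$
Finally, $\langle h\rangle$ denotes the sum of the residues of $h/(\chi\chi^*)$ at the roots of $\chi$. It depends only on $[h]$.

**2.2 Lemma.** *Let $\vartheta,\vartheta',\ell,\ell'$ be arbitrary vectors, and define $P,N,P',N'$ by the right-hand sides in (2.4). Then the coefficient of $s^{2q}$ in $\mathcal E$ is $\mathcal E_{2q}=\vartheta^\top\ell-\vartheta'^\top\ell'$, and*
$$
[u]=[p\delta],\qquad [u']=-[p'\delta],\qquad uu'\equiv\delta\mathcal E\pmod{\chi^2}, \tag{2.6}
$$
$$
x^\top w=\langle[p_x\delta]N'^*\rangle+\langle[p'\delta][p_x\ell]^*\rangle,\qquad x\in\mathbb R^q. \tag{2.7}
$$
*If $\ell,\ell'$ are the gains of $\vartheta,\vartheta'\in\Theta$, then also $\gamma v=w$, $|\delta|\asymp|v|$, and*
$$
2\langle uN^*\rangle=v^\top\gamma'v+\langle[u][u]^*\rangle+\mathcal E_{2q}. \tag{2.8}
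$$
*The term $\langle[u][u]^*\rangle$ is non-negative when $C$ is Hurwitz.*

The proof is in Appendix A.

### 2.4 Statistical distances

For $j=1,\dots,2q+2$, let
$$
\hat\Lambda_{T,j}=\frac1T\int_0^TX_t\int_0^te^{-j(t-r)}X_r\,dr\,dt .
$$
Let $\Lambda_j(\vartheta)$ be the Laplace transform at $j$ of the stationary autocovariance of $X$. Our estimator $\hat\vartheta_T$ is a measurable minimiser of $|\hat\Lambda_T-\Lambda(\vartheta)|$ over $\Theta$.

**2.3 Proposition.** *For $\vartheta,\vartheta'\in\Theta$,*
$$
\mathbb E_\vartheta|\hat\Lambda_T-\Lambda(\vartheta)|^2\lesssim T^{-1},\qquad
\epsilon\lesssim|\Lambda(\vartheta)-\Lambda(\vartheta')|,\qquad
\mathrm{KL}(\mathbb P^T_\vartheta\,\|\,\mathbb P^T_{\vartheta'})\lesssim1+T\epsilon^2 .
$$

The proof is in Appendix A. By the triangle inequality,
$$
\mathbb E_\vartheta|\Lambda(\hat\vartheta_T)-\Lambda(\vartheta)|\lesssim T^{-1/2}. \tag{2.9}
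$$
Conversely, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Thus every estimator $\tilde\vartheta$ satisfies
$$
\max\bigl\{\mathbb E_\vartheta|\tilde\vartheta-\vartheta|,\ \mathbb E_{\vartheta'}|\tilde\vartheta-\vartheta'|\bigr\}\ge\tfrac18|v|\,e^{-\mathrm{KL}}. \tag{2.10}
$$
A sequence of tests is *consistent* if both error probabilities tend to zero. Hence two fixed couplings admit consistent tests exactly when they are not equivalent.

## 3 Main Results

**3.1 Theorem.**

(i) *Every class $\mathcal C(\vartheta)$ has at most $\binom q{\lfloor q/2\rfloor}$ elements. It is a single point if $\vartheta$ is observable or if $S$ is a cascade.*

(ii) *For every $q$, the bound is attained by a system with diagonal Hurwitz $C$.*

In the next theorem, constants may depend on $S$ and $\vartheta_0$.

**3.2 Theorem.**

(i) *Fix $S$ and $\vartheta_0\in\Theta$, and let $\nu\le q$ be the largest multiplicity of a root of $\chi$. Then*
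$$
\mathbb E_{\vartheta_0}\operatorname{dist}(\hat\vartheta_T,\mathcal C(\vartheta_0))\lesssim T^{-1/(2\nu+2)} .
$$
*Moreover, $\vartheta_0$ can be tested consistently against any $\vartheta_T\in\Theta$ with $T^{1/(2\nu+2)}\operatorname{dist}(\vartheta_T,\mathcal C(\vartheta_0))\to\infty$. If $\vartheta_0$ is observable, $\nu$ can be replaced by $0$.*

(ii) *For every $q\ge3$ there are a cascade, a closed ball $\Theta$ with centre $\vartheta_0$, and $\vartheta_T\in\Theta$ with $|\vartheta_T-\vartheta_0|\asymp T^{-1/(2q+2)}$, such that $\vartheta_0$ cannot be tested consistently against $\vartheta_T$. Every estimator has expected error $\gtrsim T^{-1/(2q+2)}$ at one of these two points.*

**3.3 Theorem.**

(i) *For every compact set $\mathcal K$ of cascades satisfying Assumption 2.1 with the same $\Theta$,*
$$
\sup_{S\in\mathcal K}\ \sup_{\vartheta\in\Theta}\ \mathbb E_{S,\vartheta}|\hat\vartheta_T-\vartheta|\lesssim T^{-1/(4q)} .
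$$

(ii) *For every $q\ge3$ there are a closed ball $\Theta$ and such a set $\mathcal K$, with $a,b,C$ fixed, for which*
$$
\liminf_{T\to\infty}\ T^{1/(4q)}\sup_{S\in\mathcal K}\ \inf_{\tilde\vartheta_T}\ \sup_{\vartheta\in\Theta}\ \mathbb E_{S,\vartheta}|\tilde\vartheta_T-\vartheta|>0 .
$$
*The infimum is over all estimators, which may use $S$.*

**3.4 Remark.** Almost every coupling is observable, so the slow rates come from the neighbourhood of a null set. For $q=1$ this set is $\{0\}$, and Gaudlitz and Gökalp (2026) show that the model is regular there too. We do not claim that the exponents are sharp for $q\le2$. In Theorem 3.3(ii), the least favourable $\Sigma$ is allowed to depend on $T$, but it stays bounded and uniformly positive definite.

### 3.1 Proofs of the main results

For a polynomial $h=\sum h_jz^j$ and $r>0$, put $\|h\|_r=\sum|h_j|r^j$. This norm is submultiplicative. Scaling and compactness give $\kappa_0=\kappa_0(q)>0$ with
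$$
\|gh\|_r\ge\kappa_0\|g\|_r\|h\|_r\qquad\text{for all } r>0 \text{ and } \deg g,\deg h\le q. \tag{3.1}
$$
We use these norms as in the classical Newton polygon method.

**Proof of Theorem 3.1.** (i) Let $\vartheta,\vartheta'$ be equivalent, and suppose that $\gcd(p',\chi)$ divides $\gcd(p,\chi)$. We show that $\vartheta=\vartheta'$.

By (2.6), $\chi^2$ divides $uu'$. If $\lambda$ is a root of $\chi$ of multiplicity $n$, then $(s-\lambda)^n$ divides $u$ or $u'$, and hence $p\delta$ or $p'\delta$. In the second case it also divides $p\delta$, by the hypothesis on the greatest common divisors. Thus $[u]=0$. Now (2.8) gives $v^\top\gamma'v=0$, so $v=0$.

Distinct members of a class therefore have incomparable divisors $\gcd(p_\vartheta,\chi)$. Encode a divisor $\prod(s-\lambda)^{k_\lambda}$ by the set $\{(\lambda,j):1\le j\le k_\lambda\}$. This gives an antichain of subsets of a $q$-element set, which has at most $\binom q{\lfloor q/2\rfloor}$ members by Sperner's (1928) theorem. The last assertion follows because the divisor $1$ is comparable with every divisor, and the divisors of $(s+c)^q$ form a chain.

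(ii) Apply Lemma A.2 with $\Theta=[0,1]^q$, $\Gamma=I$, $l=(1,\dots,1)^\top$, $C_0=\operatorname{diag}(1,\dots,q)$ and $\rho=\lfloor q/2\rfloor$. Each $\vartheta\in\{0,1\}^q$ with $\rho$ ones satisfies $\vartheta^\top l=\rho$ and $\vartheta^\top C_0^k(\vartheta-l)=0$ for all $k$. These vectors are therefore equivalent. ∎

**Proof of Theorem 3.2(i).** Fix $\vartheta'\in\Theta$. We first show that, for $\vartheta$ close to $\vartheta'$,
$$
|v|\lesssim\eta:=\epsilon^{1/(\nu+1)}. \tag{3.2}
$$
Let $\lambda$ be a root of $\chi$ of multiplicity $n$. Put $z=s-\lambda$ and $h=\ell+N'/P'$. We have
$$
Ph=(N+P\ell)-\mathcal E/P',
$$
and $\chi$ divides $N+P\ell$. Since $P'$ is fixed, the Laurent coefficients of $Ph$ of index less than $n$ are $O(\epsilon)$.

Suppose $N'/P'$ has a pole of order $j\ge1$ at $\lambda$. Then $z^jh$ has a fixed non-zero constant term, so $p=O(\epsilon)$ modulo $z^n$. In this case put $k=n$. If there is no pole, Lemma A.1 gives $k\in\{0,\dots,n\}$ with
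$$
p=O(\eta)\pmod{z^k},\qquad h=O(\eta)\pmod{z^{n-k}}.
$$
As $\vartheta\to\vartheta'$, we have $\eta\to0$, and $p,h$ converge to their values at $\vartheta'$. For $\vartheta$ close enough to $\vartheta'$, the coefficients just bounded must therefore vanish at $\vartheta'$. In both cases, subtracting the values at $\vartheta'$ gives
$$
z^k\mid p',\qquad p_v=O(\eta)\pmod{z^k},\qquad \delta=O(\eta)\pmod{z^{n-k}} .
$$
Choose the same $k=k_\lambda$ at conjugate roots. Set $\chi_1=\prod(s-\lambda)^{k_\lambda}$ and $\chi_2=\chi/\chi_1$. The remainders of $p_v$ modulo $\chi_1$ and of $\delta$ modulo $\chi_2$ are both $O(\min\{\eta,|v|\})$. Hence $[p_v\delta]=O(\eta|v|)$ and $[p'\delta]=O(\eta)$. By (2.7),
$$
v^\top\gamma v=v^\top w=O(\eta|v|),
$$
which proves (3.2).

If $\vartheta'$ is observable, there is no pole and $p(\lambda)$ stays away from zero. Then $h=O(\epsilon)$ modulo $z^n$, and the argument applies with $k=0$ and $\eta=\epsilon$.

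Now use (3.2) at each of the finitely many points of $\mathcal C(\vartheta_0)$, and compactness away from them. With Proposition 2.3, this yields
$$
\operatorname{dist}(\vartheta,\mathcal C(\vartheta_0))^{\nu+1}\lesssim|\Lambda(\vartheta)-\Lambda(\vartheta_0)|,\qquad\vartheta\in\Theta .
$$
The risk bound follows from (2.9) and Jensen's inequality. The test that selects whichever of $\Lambda(\vartheta_0)$ and $\Lambda(\vartheta_T)$ is nearer to $\hat\Lambda_T$ is consistent by Chebyshev's inequality. ∎

**Proof of Theorem 3.2(ii).** Put
$$
\varphi=\frac{\pi}{2(q-1)},\qquad \alpha_j=\frac{\cos((j-1)\varphi)}{\cos\varphi},\qquad \vartheta(\tau)=(\alpha_j\tau^j)_{0\le j<q}.
$$
Then $\alpha_0=1$, $\alpha_j>0$ for $j<q$, and $\alpha_q=0$. We construct a symmetric matrix $J$ with $J+e_0e_0^\top\succ0$ and
$$
\vartheta(\tau)^\top Z^kJ\vartheta(\tau)=O(\tau^{q+1}),\qquad 0\le k<q. \tag{3.3}
$$
Because $\alpha_q=0$, the left side equals $\sum_{i,j}J_{ij}\alpha_{i+k}\alpha_j\tau^{i+j+k}+O(\tau^{q+1})$. By symmetry of $J$,
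$$
2\cos^2\varphi\sum_{i+j=n}J_{ij}\alpha_{i+k}\alpha_j=\sigma_n\cos((n+k-2)\varphi)+\sigma_n'\cos(k\varphi),
$$
where $\sigma_n=\sum_{i+j=n}J_{ij}$ and $\sigma'_n=\sum_{i+j=n}J_{ij}\cos((i-j)\varphi)$. This expression must vanish whenever $n+k\le q$.

Set $J_{00}=0$ and $J_{mm}=L^{m^2}$ for $1\le m<q$. All off-diagonal entries are zero except the following and their transposes.

- For $n=2$, take $J_{02}=-J_{11}/(2\cos^2\varphi)$. Then $\sigma_2+\sigma_2'=0$.
- For $4\le n=2m<q$, solve $\sigma_n=\sigma_n'=0$ for $J_{m-1,m+1}$ and $J_{m-2,m+2}$. This is possible because $\cos2\varphi\ne\cos4\varphi$.
- For $n=2m=q$, only $k=0$ matters. Take $J_{m-1,m+1}=-J_{mm}\alpha_m^2/(2\alpha_{m-1}\alpha_{m+1})$.

This proves (3.3). Also, $|J_{m-i,m+i}|\lesssim L^{m^2}$ with a constant independent of $L$. After rescaling $\Gamma=J+e_0e_0^\top$ to unit diagonal, these off-diagonal entries are $O(L^{-i^2})$. Thus $\Gamma\succ0$ for large $L$.

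Apply Lemma A.2 with this $\Gamma$, $l=e_0$, $C_0=I+Z$ and $\rho=1$. Let $\Theta$ be a ball about $\vartheta_0=e_0$ containing $\vartheta([0,1])$. The resulting system is a cascade. Since $\Gamma\vartheta(\tau)-l=J\vartheta(\tau)$, we obtain $\epsilon(\vartheta(\tau),\vartheta_0)\lesssim\tau^{q+1}$, whereas $|\vartheta(\tau)-\vartheta_0|\asymp\tau$. For $\tau=T^{-1/(2q+2)}$ the divergence in Proposition 2.3 is bounded. Both claims follow from Section 2.4. ∎

**Proof of Theorem 3.3(i).** Write $\tau=|v|>0$. By Proposition 2.3, (2.9) and Jensen's inequality, it suffices to prove
$$
\epsilon\gtrsim\tau^{2q}. \tag{3.4}
$$
We have $\mathcal E=Np_v+P[p_v\ell+p'\delta]$. If $|\vartheta|$ and $|\vartheta'|$ are both below a small constant, the first term dominates and $\epsilon\gtrsim\tau$. By symmetry we may therefore assume $|\vartheta'|\gtrsim1$.

Expand in $z=s+c$, so that $\chi=z^q$. Let $x$ and $y$ be the Taylor polynomials of degree less than $2q$ of $uN^*/\chi^*$ and $u'N'^*/\chi^*$. Their coefficients are bounded, and $|x-y|\lesssim\tau$. Note that $x_{q-1}=\langle uN^*\rangle$. Apply (2.8) to the pair in both orders. Either $\epsilon\gtrsim\tau^2$, which implies (3.4), or
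$$
x_{q-1}\ge c_1\tau^2,\qquad y_{q-1}\ge c_1\tau^2 \tag{3.5}
$$
for a constant $c_1>0$. Assume (3.5). Let $G$ be the part of $xy$ of degree less than $2q$. By (2.6),
$$
\|G\|_r\lesssim\epsilon\|\delta\|_r,\qquad 0<r\le1. \tag{3.6}
$$
Take $r=\theta\tau$, where the constant $\theta$ is small enough for the estimates below, and let $K=2/\kappa_0$. Let $x^-,y^-$ be the parts of $x,y$ of degree less than $q$. Put $\alpha=\|x^-\|_r$ and $\beta=\|y^-\|_r$. By (3.5), $\alpha,\beta\ge c_1\tau^2r^{q-1}$.

*Case 1: $\alpha<K|x_q|r^q$ and $\beta<K|y_q|r^q$.* Then $|x_q|>c_1\tau/(K\theta)$. As $|x_q-y_q|\lesssim\tau$, the numbers $x_q$ and $y_q$ have the same sign for small $\theta$. For $j\le q-2$ we have $|x_j|\le K|x_q|r^2$ and $|y_j|\le K|y_q|r^2$. Therefore
$$
G_{2q-1}=x_{q-1}y_q+x_qy_{q-1}+O\bigl(\theta^2\tau^2(|x_q|+|y_q|)\bigr).
$$
By (3.5) the first two terms have the same sign, so $|G_{2q-1}|\gtrsim\tau^3$. Applying (3.6) at radius one gives $\epsilon\gtrsim\tau^2$.

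*Case 2: one of the two inequalities fails.* Put $\hat x=x^-+x_qz^q$ and $\hat y=y^-+y_qz^q$. Then $|x_qy_q|r^{2q}\le\|\hat x\|_r\|\hat y\|_r/K$, and
$$
\|G-\hat x\hat y+x_qy_qz^{2q}\|_r\lesssim r^{q+1}(\alpha+\beta)\lesssim\theta^2\alpha\beta .
$$
By (3.1), $\|G\|_r\gtrsim\alpha\beta$ for small $\theta$.

Since $N'$ is Hurwitz, $N'^*/\chi^*$ has a bounded inverse modulo $z^q$. Thus $\|[p'\delta]\|_r\lesssim\beta$. Also $\|p'\delta-[p'\delta]\|_r\lesssim\tau r^q\lesssim\beta$. Using (3.1) again, we get $\|p'\|_r\|\delta\|_r\lesssim\beta$. With $\theta$ now fixed, (3.6) gives
$$
\epsilon\gtrsim\alpha\|p'\|_r\gtrsim\tau^2r^{q-1}\cdot|\vartheta'|\,r^{q-1}\gtrsim\tau^{2q}.\qquad∎
$$

**Proof of Theorem 3.3(ii).** For small $\tau>0$, we construct a system and two couplings with $|v|\asymp\tau$ and $\epsilon\lesssim\tau^{2q}$. We prescribe the gains first and find $\Sigma$ afterwards.

*Step 1: two rational functions with nearly equal principal parts.* Let $\kappa=(-1)^q$, and take $(A,A',U,U')$ in the set $\mathcal Z$ of Lemma A.3. Then also $U'(1)=A'(1)$. Comparing the coefficients of $z^{2q+1}$ and $z^{2q}$ in $UU'$ gives
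$$
\beta_1:=A_0-U_q=U'_q-A'_0,\qquad U_{q-1}+U'_{q-1}=A_0A_0'-U_qU_q' .
$$
Since $U_{q-1}+U'_{q-1}\ne0$, we have $\beta_1\neq0$. With $\beta=\beta_1(z-1)$, the polynomials
$$
\Pi=(z^qA-U)/\beta,\qquad \Pi'=(U'-z^qA')/\beta
$$
are monic of degree $q-1$. Substituting into $UU'$ shows that $z^q(A\Pi'-A'\Pi)-\beta\Pi\Pi'$ is constant. Divide with remainder, $z^qA=B\Pi+Q$ and $z^qA'=B'\Pi'+Q'$. Comparing degrees yields
$$
B-B'=\beta,\qquad Q\Pi'-Q'\Pi=\text{constant}. \tag{3.7}
$$
Define the rescaled polynomials
$$
\Pi_\tau=\tau^{q-1}\Pi(z/\tau),\quad B_\tau=\tau^2B(z/\tau),\quad Q_\tau=\tau^{q+1}Q(z/\tau),\quad U_\tau=\tau^{q+1}U(z/\tau),
$$
and likewise with primes.

*Step 2: couplings and gains.* For $c\ge1$, take $C=Z-cI$, $b=e_0$, $a=-c-2$ and $z=s+c$. A vector $y$ is then the polynomial $\sum y_jz^j$, and $p_x=\sum x_jz^{q-1-j}$. With $\omega=1-\tau\Pi_{q-2}$, define $\vartheta$ and $\ell$ by
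$$
P=(z+2)z^q-p_\vartheta=(z+1)(z+\omega)\Pi_\tau,\qquad \ell\equiv\frac{\kappa B_\tau-1}{z+1}\pmod{z^q}.
$$
The choice of $\omega$ ensures $\deg p_\vartheta<q$. Define $\omega',\vartheta',\ell'$ in the same way.

The polynomial $(z+\omega)(\Pi_\tau+\kappa Q_\tau)$ is monic of degree $q$ and congruent to $-P\ell$ modulo $z^q$. It therefore equals $N=\chi+[p\ell]$. By (3.7),
$$
\mathcal E=\text{constant}\cdot\tau^{2q}(z+1)(z+\omega)(z+\omega'). \tag{3.8}
$$
In particular $\mathcal E_{2q}=0$, that is, $\vartheta^\top\ell=\vartheta'^\top\ell'$.

The following estimates are uniform over $\mathcal Z$ and over $c\ge1$, because $c$ enters only through polynomials in $1/c$. Both couplings equal $-e_0+O(\tau)$. Further, $\vartheta^\top\ell=1+O(\tau)$, and $v,\delta,D,w$ are $O(\tau)$. By (3.7) and the definitions of $\Pi$ and $\Pi'$,
$$
\begin{aligned}
{}[p\delta]&=\kappa[(z+\omega)U_\tau]=\kappa\tau^2U_{q-1}z^{q-1}+O(\tau^3),\\
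[p'\delta]&=-\kappa[(z+\omega')U'_\tau]=-\kappa\tau^2U'_{q-1}z^{q-1}+O(\tau^3).
\end{aligned}
$$
Hence $v^\top\ell=-\vartheta'^\top\delta=-\langle[p'\delta]\chi^*\rangle=O(\tau^2)$. Both $\langle z^{q-1}N^*\rangle$ and $\langle z^{q-1}N'^*\rangle$ equal $k_c+O(\tau)$, where $k_c=1+1/(2c)$. Thus (2.7) gives
$$
\begin{aligned}
v^\top w&=\kappa k_c\tau^2(U_{q-1}+U'_{q-1})+O(\tau^3),\\
\vartheta^\top w-v^\top\ell&=\langle[p\delta]N'^*\rangle+\langle[p'\delta]N^*\rangle=\kappa k_c\tau^2(U_{q-1}-U'_{q-1})+O(\tau^3).
\end{aligned}
$$
By Lemma A.3, the first quantity is $\gtrsim\tau^2$ for small $\tau$, which forces $|v|\asymp\tau$. The second is continuous on the connected set $\mathcal Z$ and takes both signs. Choose a point of $\mathcal Z$, depending on $\tau$ and $c$, at which it vanishes.

*Step 3: the noise covariance.* The $q\times2$ matrices $V_1=(\vartheta,v/\tau)$ and $V_2=(\ell,w/\tau)$ are bounded. By Step 2, $H=V_1^\top V_2$ is symmetric and uniformly positive definite for small $\tau$. Put
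$$
\gamma=V_2H^{-1}V_2^\top+I-V_1(V_1^\top V_1)^{-1}V_1^\top .
$$
Then $\gamma V_1=V_2$. If $x^\top\gamma x=0$, then $x=V_1y$ with $Hy=0$, so $\gamma\succ0$. By compactness, $\gamma$ and $\gamma^{-1}$ are bounded independently of $\tau$ and $c$. We can therefore fix $c$ so large that
$$
\Sigma_\tau:=\ell\ell^\top-C\gamma-\gamma C^\top=\ell\ell^\top+2c\gamma-Z\gamma-\gamma Z^\top\succeq I
$$
for all small $\tau$. These matrices are bounded.

The pair $(\gamma,\ell)$ solves (2.2) for $\vartheta$. The matrix $\gamma'=\gamma-D$ is positive definite for small $\tau$, and
$$
\gamma'\vartheta'=\ell-w-D\vartheta'=\ell',\qquad C\gamma'+\gamma'C^\top+\Sigma_\tau=\ell'\ell'^\top .
$$
Thus $\ell$ and $\ell'$ are the true gains, and (3.8) gives $\epsilon\lesssim\tau^{2q}$.

At $\vartheta=-e_0$ we have $P=(s+c+1)^2(s+c)^{q-1}$, so Assumption 2.1 holds on a small ball $\Theta$ about $-e_0$. Let $\mathcal K$ consist of the systems $(a,b,C,\Sigma)$ with $I\preceq\Sigma\preceq K_0I$, for a large constant $K_0$. Take $\tau=T^{-1/(4q)}$ and apply Proposition 2.3 and (2.10). ∎

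## 4 Perspectives

The finiteness in Theorem 3.1 needs both structural parts of Assumption 2.1. The condition $b\ne0$ is not enough: two independent, identical hidden coordinates that receive no feedback make the law invariant under rotations of their couplings.

The eigenvalue condition cannot be dropped either. Let $q=3$, $\Sigma=I$ and $C=-C^\top\ne0$. Let $\vartheta_0$ be observable, with solution $(\gamma_0,\ell)$ of (2.2). Testing (2.2) against the eigenvectors of $C$ shows that $\ell$ is cyclic for $C$. Take $b=-(C+I)\ell$ and $a=-1-\ell^\top\vartheta_0$. For small $\alpha,\beta$, the couplings
$$
\vartheta=(\gamma_0+\alpha I+\beta C^2)^{-1}\ell
$$
are distinct and all have gain $\ell$. By the implicit function theorem, a curve of them satisfies $\ell^\top\vartheta=\ell^\top\vartheta_0$. Along this curve $P=(s+1)N$, so these couplings are all stable and equivalent.

Two questions remain open. For a single cascade with $q\ge3$, our results place the slowest possible minimax rate between $T^{-1/(2q+2)}$ and $T^{-1/(4q)}$. We do not know whether one system attains the latter. We also have not shown that the maximum likelihood estimator attains the rates proved for $\hat\vartheta_T$.

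## A Appendix

**Proof of Lemma 2.2.** The polynomials $P$ and $P'$ share their two leading coefficients, and the coefficient of $s^{q-1}$ in $N-\chi$ is $\vartheta^\top\ell$. This gives $\mathcal E_{2q}$. By (2.4), $\chi$ divides $N+P\ell$ and $N'+P'\ell'$. Then (2.6) follows from $P\equiv-p$ and $P'\equiv-p'$ modulo $\chi$, together with
$$
uu'=(N+P\ell)(N'+P'\ell')+\delta\mathcal E .
$$
Let $\mathcal L(y,y')$ be the sum of the residues of $Ryy'^\top R^{*\top}$ at the roots of $\chi$. It is the unique solution of $C\mathcal L+\mathcal LC^\top=-yy'^\top$. By (2.3),
$$
x^\top\mathcal L(y,y')x'=\langle[p_xy][p_{x'}y']^*\rangle=\langle[p_{x'}y'][p_xy]^*\rangle,\qquad x^\top y=\langle[p_xy]\chi^*\rangle .
$$
The second equality uses $\mathcal L(y,y')^\top=\mathcal L(y',y)$. Inserting $-D=\mathcal L(\delta,\ell')+\mathcal L(\ell,\delta)$ into the definition of $w$ proves (2.7).

For true gains, $D=\gamma-\gamma'$, so $\gamma v=w$. Since $|D|\lesssim|\delta|$, this gives $|v|\lesssim|\delta|$. The converse follows from smoothness of the gain. Using $\gamma\vartheta=\ell$ and $\gamma'\vartheta'=\ell'$, we find
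$$
v^\top\gamma'v=2\vartheta^\top\delta-\vartheta^\top D\vartheta-\mathcal E_{2q}.
$$
From $-D=\mathcal L(\delta,\ell)+\mathcal L(\ell,\delta)-\mathcal L(\delta,\delta)$ we get
$$
-\vartheta^\top D\vartheta=2\langle[u](N-\chi)^*\rangle-\langle[u][u]^*\rangle .
$$
Together with $\vartheta^\top\delta=\langle[u]\chi^*\rangle$, this is (2.8). If $C$ is Hurwitz, then $\langle[u][u]^*\rangle=\int_0^\infty(\vartheta^\top e^{Ct}\delta)^2dt\ge0$. ∎

We will twice use the following fact.

**(F)** *On a compact set of real monic Hurwitz polynomials of a given degree, $|H-H'|\lesssim|HH^*-H'H'^*|$.*

Indeed, $H\mapsto HH^*$ is injective on such polynomials. Its differential $h\mapsto Hh^*+H^*h$, for $\deg h<\deg H$, is injective because $H$ and $H^*$ are coprime. An injective immersion is bi-Lipschitz on compact sets.

**Proof of Proposition 2.3.** Append the processes $\int_0^te^{-j(t-r)}X_r\,dr$ to $(X,Y)$. The result is a centred Ornstein–Uhlenbeck process with Hurwitz drift. Its covariance converges exponentially fast, and its autocovariance decays exponentially. By Isserlis' formula, $\hat\Lambda_T$ has bias and variance $O(1/T)$, as in Gaudlitz and Gökalp (2026, proof of Proposition 2.4).

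For the second claim, let $\Delta=|\Lambda(\vartheta)-\Lambda(\vartheta')|$. The Laplace transform of the autocovariance has the form $G/P$ with $\deg G\le q$. The polynomial $GP'-G'P$ has degree at most $2q+1$ and is $O(\Delta)$ at $2q+2$ fixed points. Its coefficients are thus $O(\Delta)$. Since $NN^*/(PP^*)=G/P+G^*/P^*$, we get $HH^*-H'H'^*=O(\Delta)$ for $H=NP'$ and $H'=N'P$. Now apply (F).

For the third claim, the innovation representation and Girsanov's formula (Liptser and Shiryaev, 2001, Chapter 7) give
$$
\mathrm{KL}=\tfrac12\,\mathbb E_\vartheta\int_0^T(\vartheta^\top m_t-\vartheta'^\top m_t')^2dt .
$$
Differentiation verifies that
$$
\gamma-\gamma_t=e^{Ft}(\gamma^{-1}-O_t)^{-1}e^{F^\top t},\qquad O_t=\int_0^te^{F^\top r}\vartheta\vartheta^\top e^{Fr}dr .
$$
Here $\gamma^{-1}-O_\infty=\int_0^\infty e^{F^\top r}\gamma^{-1}\Sigma\gamma^{-1}e^{Fr}dr\succ0$ by (2.2). Hence $\gamma_t\to\gamma$ exponentially fast, uniformly on compact sets. By Grönwall's inequality, both filters have bounded second moments under $\mathbb P_\vartheta$.

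Let $\bar m$ solve the first equation of (2.1) with $\gamma_t\vartheta$ replaced by $\ell$. Then
$$
d(m-\bar m)=F(m-\bar m)\,dt+(\gamma_t-\gamma)\vartheta\,\bigl(dX-(aX+\vartheta^\top m)\,dt\bigr).
$$
Thus $m-\bar m$, and likewise $m'-\bar m'$, decays exponentially in $L^2(\mathbb P_\vartheta)$. These differences contribute $O(1)$ to the bound.

The transfer function from $X$ to $\vartheta^\top\bar m$ is $s-a-P/N$. So $\vartheta^\top\bar m-\vartheta'^\top\bar m'$ is obtained from $X$ through the proper stable transfer function $\mathcal E/(NN')$. Its impulse response has total variation $O(\epsilon)$, and $\mathbb E_\vartheta X_t^2$ is bounded. This term contributes $O(T\epsilon^2)$. ∎

**A.1 Lemma.** *Let $g,h$ be complex polynomials of degree less than $n\le q$ with bounded coefficients, and let $0\le\epsilon\le1$. Suppose $gh=O(\epsilon)$ modulo $z^n$, and put $\eta=\epsilon^{1/(n+1)}$. Then there is $k\in\{0,\dots,n\}$ with $g=O(\eta)$ modulo $z^k$ and $h=O(\eta)$ modulo $z^{n-k}$.*

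*Proof.* The case $\epsilon=0$ is clear. For a large constant $K$, let $i$ be the least index with $|g_i|\ge K\eta$, or $i=n$ if there is none. Define $j$ likewise for $h$. If $i+j\ge n$, take $k=i$.

Otherwise, truncate $g$ and $h$ after degrees $i$ and $j$ to obtain $g^\circ$ and $h^\circ$. Then $\|g-g^\circ\|_\eta\lesssim\eta^{i+1}\le\|g^\circ\|_\eta/K$, and similarly for $h$. As $\deg(g^\circ h^\circ)<n$, (3.1) gives
$$
\epsilon\gtrsim\bigl(\kappa_0-O(1/K)\bigr)\|g^\circ\|_\eta\|h^\circ\|_\eta\gtrsim K^2\eta^{i+j+2}\ge K^2\epsilon .
$$
This is impossible for large $K$. ∎

**A.2 Lemma.** *Let $\Gamma\succ0$ and $\rho\in\mathbb R$. Let $C_0$ be invertible with cyclic vector $l$, and let $\Theta$ be compact. For large $c$, the system*
$$
a=-c-\rho,\qquad b=-C_0l,\qquad C=C_0-cI,\qquad \Sigma=ll^\top-C\Gamma-\Gamma C^\top
$$
*satisfies Assumption 2.1, and $C$ is Hurwitz. Put $\zeta(\vartheta)=\max_{0\le k<q}|\vartheta^\top C_0^k(\Gamma\vartheta-l)|$. If $\vartheta,\vartheta'\in\Theta$ satisfy $\vartheta^\top l=\vartheta'^\top l=\rho$, then $\epsilon\lesssim\zeta(\vartheta)+\zeta(\vartheta')$.*

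*Proof.* Each of $C$, $M_\vartheta$ and $C-l\vartheta^\top$ is $-cI$ plus a matrix independent of $c$, and $\Sigma=2c\Gamma+O(1)$. So for large $c$ the assumption holds, and
$$
\tilde N=\det(s-C+l\vartheta^\top)=\chi\,(1+\vartheta^\top Rl)
$$
is Hurwitz. If $\vartheta^\top l=\rho$, writing $C_0=(s+c)-(s-C)$ gives $P=(s+c)\tilde N$. By (2.5), $NN^*-\tilde N\tilde N^*=O(\zeta(\vartheta))$. Thus $N=\tilde N+O(\zeta(\vartheta))$ by (F). Substituting this and its primed version into $\mathcal E$ proves the claim. ∎

**A.3 Lemma.** *Let $q\ge3$. There is a compact connected set $\mathcal Z$ of quadruples $(A,A',U,U')$ of real monic polynomials, of degrees $1,1,q+1,q+1$, such that:*

1. *$UU'-z^{2q}AA'$ is a constant multiple of $z-1$, and $U(1)=A(1)\ne0$;*
2. *$(-1)^q(U_{q-1}+U'_{q-1})>0$ on $\mathcal Z$;*
3. *$U_{q-1}-U'_{q-1}$ takes both signs on $\mathcal Z$.*

*Proof.* Put $\kappa=(-1)^q$.

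*Step 1: a trinomial.* Consider $\phi_\mu=z^{2q}+\mu(z-1)$ for real $\mu\ne0$. It has no root on the imaginary axis and, by convexity, at most two real roots. It has a multiple root only for $\mu=\mu_*:=-(2q)^{2q}/(2q-1)^{2q-1}$, and that root is real.

If $q$ is even, let $\mu$ range over $(0,\infty)$. There is then one negative root and one root in $(0,1)$. If $q$ is odd, let $\mu$ range over $(-\infty,\mu_*)$. There are then two real roots, both greater than $1$.

As $|\mu|\to\infty$, one root tends to $1$, and the others are asymptotic to the $(2q-1)$-th roots of $-\mu$. In both cases exactly $q$ of the latter have positive real part. By continuity, $\phi_\mu$ has $q+1$ roots in the right half-plane throughout the range.

Let $h_\mu$ be the monic polynomial with these roots, omitting the smallest positive real root, and let $g_\mu=\phi_\mu/h_\mu$. Both are real, have degree $q$, and depend continuously on $\mu$. The sum $\sigma_\mu$ of the roots of $h_\mu$ is positive. Moreover $g_\mu(1)h_\mu(1)=1$, and both factors have sign $\kappa$.

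*Step 2: $\kappa g_\mu(1)-1$ changes sign.* As $|\mu|\to\infty$, all roots of $h_\mu$ diverge, so $g_\mu(1)\to0$.

For even $q$, let $\mu\downarrow0$. The roots are asymptotic to $\mu^{1/(2q)}$ times the $2q$-th roots of unity. Since $\cos(\pi/q)>0$, we have $\sigma_\mu\gtrsim\mu^{1/(2q)}$. Hence $h_\mu(1)=1-\sigma_\mu+O(\mu^{1/q})<1$, and $g_\mu(1)>1$.

For odd $q$, let $\mu\uparrow\mu_*$. The two real roots merge. The other $q-1$ roots of $g_\mu$ lie in the left half-plane, and the other $q-1$ roots of $h_\mu$ lie in the right half-plane, also in the limit. Every root satisfies
$$
|z|^{4q}=\mu^2(1+|z|^2-2\operatorname{Re}z).
$$
Since $|z|^{4q}/(1+|z|^2)$ increases with $|z|$, each left root has larger modulus than each right root. It therefore also has a larger value of $|1-z|=|z|^{2q}/|\mu|$. So $|g_\mu(1)|>|h_\mu(1)|$ near $\mu_*$, that is, $\kappa g_\mu(1)>1$.

In both cases, fix a compact interval $\mathcal I$ at whose ends $\kappa g_\mu(1)-1$ has opposite signs.

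*Step 3: two large roots.* For $(\mu,\xi)\in\mathcal I\times[-\Xi,\Xi]$ and large $L$, put
$$
A=z+\xi+L,\qquad A'=z+\xi-L,\qquad \Phi=z^{2q}AA'-L^2\mu(z-1).
$$
Since $-\Phi/L^2=\phi_\mu-z^{2q}(z+\xi)^2/L^2$, there are $2q$ roots within $O(L^{-2})$ of the simple roots of $\phi_\mu$. The other two are real and equal $-\xi\pm L+o(1)$. Thus $\Phi=UU'$ with real monic factors
$$
U=\bigl(z+\xi+\kappa L+o(1)\bigr)\bigl(g_\mu+O(L^{-2})\bigr),\qquad U'=\bigl(z+\xi-\kappa L+o(1)\bigr)\bigl(h_\mu+O(L^{-2})\bigr),
$$
which are continuous in $(\mu,\xi)$. Uniformly on the rectangle, as $L\to\infty$,
$$
\begin{aligned}
U(1)/A(1)&=\kappa g_\mu(1)+o(1),\\
U_{q-1}+U'_{q-1}&=2\kappa L\sigma_\mu+O(1),\\
U_{q-1}-U'_{q-1}&=2\sigma_\mu\xi+(g_\mu-h_\mu)_{q-2}+o(1).
\end{aligned}
$$
Choose $\Xi$ large, and then $L$ large. Property 2 then holds on the whole rectangle, and $U_{q-1}-U'_{q-1}$ has opposite signs on the sides $\xi=\pm\Xi$. The function $\Psi=U(1)/A(1)-1$ has opposite signs on the other two sides.

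Browder's (1960) theorem states that a continuous family of self-maps of a compact interval, indexed by a compact interval, has a compact connected set of fixed points projecting onto the index interval. Apply it to $\mu\mapsto\operatorname{proj}_{\mathcal I}(\mu\pm\Psi(\mu,\xi))$, with the sign chosen so that both endpoints move inwards. The fixed points are the zeros of $\Psi$. We obtain a compact connected set of zeros joining the sides $\xi=\pm\Xi$. Its image under $(\mu,\xi)\mapsto(A,A',U,U')$ is the required set $\mathcal Z$. ∎
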